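# The Exact Trade-off Between Weak-Noise Estimation and Outage with Feedback: One Modulator for All Outage Exponents and Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A real parameter is sent over a discrete-time Gaussian channel with noiseless feedback, under an energy limit that must hold for every noise realization. We determine the best exponential decay rate of the weak-noise error cost when the outage probability must decay with a prescribed exponent. The result holds at every signal-to-noise ratio (SNR), for every outage exponent, including the classical case of no outage, and for all monotone costs with a continuous exponential rate, including all powers of the error.

One explicit system is optimal in all these cases. It depends only on the block length and the power. Its optimality follows from a deterministic inequality that bounds the estimation error, for every output sequence, by how well the channel input is approximated by a multiple of the output. For power costs, we also show that the best exponent without feedback is strictly smaller, at every SNR and every positive outage exponent.

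## I. Introduction

A number $u\in[0,1]$ is to be sent in $n$ uses of the channel
$$y_i=x_i+z_i,\qquad i=1,\dots,n, \tag{1}$$
where the $z_i$ are independent $N(0,\sigma^2)$ variables. The transmitter learns the past outputs through a noiseless feedback link. It must obey $\|\mathbf x\|^2\le nP$, whatever the noise does. How small can the estimation error be, and how rare can large errors be? Must the system be redesigned when the balance between these goals, or the noise level, changes?

Nonlinear modulators typically make very small errors most of the time and gross errors occasionally. This is the threshold effect [1, Chap. 8]. Merhav [2] formulated it as an optimization problem: the designer may discard an *outage event* of probability at most $e^{-\lambda n}$, and minimizes the expected error cost outside it. For systems without feedback, under regularity assumptions, he gave bounds that meet as $\gamma=P/\sigma^2\to\infty$ when $\lambda\le\frac12\ln\frac e2$. His open problems include general $\lambda$ and $\gamma$, and the use of feedback. The sequel [3] treats vector parameters in the limit $\lambda\to0$.

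For the problem with neither outage nor feedback, Burnashev [4] found the exponents of the error moments of order $\alpha\ge2$ with unlimited bandwidth. Weinberger and Merhav [5] gave bounds with limited bandwidth, one of which is Gallager's function $E_0(\alpha)$. Merhav [6] found the best exponent of $\Pr\{|\hat u-u|>\Delta\}$ for one exponentially small threshold $\Delta$, with unlimited bandwidth. He asked whether a single system can be optimal for all thresholds.

With feedback, the form of the power constraint matters. If only the expected energy is limited, the linear schemes of Elias [7] and of Schalkwijk and Kailath [8] give errors of order $e^{-nC}$, where $C$ is the capacity, and no trade-off arises. These schemes spend extra energy when the noise is strong. The constraint of [2], which we keep, forbids this. Under that constraint, digital transmission at one prescribed rate has been studied since Wyner [9] and Pinsker [10], and we claim nothing new for it. As we shall see, quantizing and treating decoding errors as outages is strictly suboptimal, however good the feedback code is.

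This paper solves the feedback problem. Suppose that an error of size $e^{-nr}$ costs about $e^{-n\zeta(r)}$, with $\zeta$ continuous and nondecreasing. Let $E_{\rm sp}$ be Shannon's sphere-packing exponent [11]. We prove that the optimal exponent is
$$E(\lambda,\gamma)=\min\{E_{\rm sp}(r)+\zeta(r):\ 0\le r\le C,\ E_{\rm sp}(r)\le\lambda\}. \tag{2}$$

The main step is the construction of a modulator and an estimator such that, for large $n$,
$$|\hat u-u|\le\left(\frac{\|\mathbf x-\beta\mathbf y\|^2}{nP}+5n^{-1/8}\right)^{n/2} \tag{3}$$
for **every** $u$, **every** $\mathbf y\in\mathbb R^n$ and **every** $\beta\in[n^{-1/8},n^{1/8}]$. No channel model enters (3). On the channel (1), it implies that the error exceeds $e^{-nr}$ with probability at most $e^{-nE_{\rm sp}(r)+o(n)}$, simultaneously for all $0<r<C$ and all $\sigma$. No system has a better exponent even at one $r$ and one $\sigma$. Thus, with feedback, the discrete-time version of the question in [6] has a positive answer.

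Several ingredients have precedents.

- The converse uses the change of measure familiar from Haroutunian's bound [12].
- The data are sent by a vector form of the recursion in [7], [8], after an interleaving of digits with gaps, as in [13].
- Supporting a data stream with a low-rate control stream is Sahai's device [14] for reaching exponents of the form $E_0$ on discrete channels.
- The link between $\mathbf x-\beta\mathbf y$, with a rate-dependent $\beta$, and Gaussian error exponents appears in Liu, Moulin and Koetter [15].

The closest relative of (3) is the result of Lomnitz and Feder [16]. They achieve the rate given by the empirical input–output correlation, using feedback and common randomness, with a small probability of error. The inequality (3) needs no randomness, has no exceptional sequences, and holds under a hard energy limit. This is what makes it sharp on the scale of large deviations.

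Section II states the problem. Section III proves converse bounds with and without feedback. Section IV constructs the system and proves (3) and (2). Section V concludes.

## II. Notation, Problem Formulation and Assumptions

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $\gamma=P/\sigma^2\in(0,\infty)$, $\mathsf C(t)=\frac12\ln(1+t)$ and $C=\mathsf C(\gamma)$.

A *feedback modulator* $f_n$ consists of measurable maps $x_i=f_{n,i}(u,y_1,\dots,y_{i-1})$ such that
$$\|\mathbf x\|^2\le nP\quad\text{for all }u\in[0,1]\text{ and }\mathbf y\in\mathbb R^n. \tag{4}$$
An *estimator* is a measurable map $g_n:\mathbb R^n\to[0,1]$, and we write $\hat u=g_n(\mathbf y)$.

For $0<\lambda\le\infty$, a family of *outage events* assigns to each $u$ a measurable set $\mathcal O_n(u)$ of noise vectors with
$$\sup_u\Pr\{\mathcal O_n(u)\}\le e^{-\lambda n}. \tag{5}$$
For $\lambda=\infty$ these sets may be taken empty.

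Given an error cost function $\rho$ and sequences $F=\{f_n\}$, $G=\{g_n\}$ and $\mathcal O=\{\mathcal O_n\}$, define, as in [2],
$$\mathcal E(F,G,\mathcal O)=\liminf_{n\to\infty}-\frac1n\ln\sup_u\mathbf E\{\rho(\hat u-u)\mid\mathcal O_n^c(u)\}.$$
Let $E_{\rm fb}(\lambda,\gamma)$ be the supremum of this exponent subject to (4) and (5). Let $E_{\rm nf}(\lambda,\gamma)$ be the supremum over modulators that ignore the feedback.

We need one assumption.

**A.1** The function $\rho$, which may depend on $n$, is even, nonnegative and nondecreasing on $[0,1]$. For every $r\ge0$,
$$-\frac1n\ln\rho(e^{-nr})\to\zeta(r),$$
where $\zeta$ is finite and continuous on $[0,\infty)$.

Three comments on this formulation follow.

1. The cost $\rho(t)=|t|^\alpha$ satisfies A.1 for every $\alpha>0$, with $\zeta(r)=\alpha r$. Convexity is not required. The case $\alpha=2$, $\lambda=\infty$ is the ordinary mean square error (MSE).
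2. No continuity is required of the modulator, and no shape is imposed on the outage events.
3. Requiring (4) only almost surely gives the same problem, because a transmitter can fall silent whenever its next symbol would exceed the budget.

## III. Converse Bounds

For $0\le\theta\le1$, put
$$v=1+\theta(1-\theta)\gamma,\qquad \tau=1+\theta\gamma=\theta^2\gamma+v,$$
and define
$$R(\theta)=\frac12\ln\frac{\tau}{v},\qquad D(\theta)=\frac{(1-\theta)\gamma}{2}-\frac12\ln v. \tag{6}$$
Differentiation gives
$$R'(\theta)=\frac{\gamma\theta(2+\theta\gamma)}{2\tau v},\qquad D'(\theta)=-\frac{\gamma(1-\theta)(2+\theta\gamma)}{2v}. \tag{7}$$
Thus $R$ increases strictly from $0$ to $C$, while $D$ decreases strictly from $\gamma/2$ to $0$. The relation
$$E_{\rm sp}(R(\theta))=D(\theta)$$
therefore defines a continuous, strictly decreasing function on $[0,C]$. It is the sphere-packing exponent in parametric form, and only this form will be used.

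Let $\theta_\lambda$ solve $D(\theta_\lambda)=\min\{\lambda,\gamma/2\}$, and put $r_\lambda=R(\theta_\lambda)$. Then (2) reads
$$E(\lambda,\gamma)=\min_{r_\lambda\le r\le C}[E_{\rm sp}(r)+\zeta(r)].$$

**Theorem 1.**

*(a) For every sequence of feedback modulators and estimators, and every $0<r\le C$,*
$$\sup_u\Pr\{|\hat u-u|>e^{-nr}\}\ge e^{-nE_{\rm sp}(r)-o(n)}.$$

*(b) Under A.1, $E_{\rm fb}(\lambda,\gamma)\le E(\lambda,\gamma)$ for all $\gamma>0$ and $0<\lambda\le\infty$.*

The idea is that the noise can imitate a channel of capacity $R(\theta)$, and does so with probability at least about $e^{-nD(\theta)}$. Because of (4), a transmitter that notices the imitation cannot make it less likely. When $D(\theta)<\lambda$, the imitation is too frequent to be hidden in the outage event.

**Proof of Theorem 1.** Rescale so that $\sigma=1$ and $P=\gamma$, and fix $0<\theta<1$. Let $\mathsf P_u$ be the law of $\mathbf y$ under (1). Let $\mathsf P_u^\theta$ be its law when the same modulator drives the test channel
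$$y_i=\theta x_i+\sqrt v\,w_i, \tag{8}$$
where the $w_i$ are independent $N(0,1)$ variables. Let $\mathsf Q=N(0,\tau I_n)$.

Since $\mathbf x$ is a function of $(u,\mathbf y)$, multiplying conditional densities gives
$$\ln\frac{d\mathsf P_u^\theta}{d\mathsf P_u}=\frac{(1-\theta)^2\|\mathbf x\|^2}{2}+\frac{(v-1)\|\mathbf w\|^2}{2}-(1-\theta)\sqrt v\,\langle\mathbf x,\mathbf w\rangle-\frac n2\ln v,$$
$$\ln\frac{d\mathsf P_u^\theta}{d\mathsf Q}=nR(\theta)+\frac{\|\theta\mathbf x+\sqrt v\,\mathbf w\|^2}{2\tau}-\frac{\|\mathbf w\|^2}{2}.$$

Under $\mathsf P_u^\theta$, the input $x_i$ depends only on $u$ and $w_1,\dots,w_{i-1}$. Hence
$$\mathbf E\langle\mathbf x,\mathbf w\rangle^2=\mathbf E\|\mathbf x\|^2\le n\gamma.$$
Also, $\|\mathbf w\|^2$ has mean $n$ and variance $2n$.

Fix $\eta>0$. By (4) and Chebyshev's inequality, the two log-likelihood ratios are at most $n[D(\theta)+\eta]$ and $n[R(\theta)+\eta]$, respectively, except with $\mathsf P_u^\theta$-probability $O(1/n)$. Consequently, uniformly in $u$ and in the measurable set $A$,
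$$\mathsf P_u^\theta(A)\le e^{n[D(\theta)+\eta]}\,\mathsf P_u(A)+O(1/n), \tag{9}$$
$$\mathsf P_u^\theta(A)\le e^{n[R(\theta)+\eta]}\,\mathsf Q(A)+O(1/n). \tag{10}$$

For (a), choose $\theta$ and $\eta$ with $R(\theta)+\eta<r$, and let
$$A_u=\{\mathbf y:|g_n(\mathbf y)-u|\le e^{-nr}\}.$$
By Fubini's theorem, $\int_0^1\mathsf Q(A_u)\,du\le2e^{-nr}$. So for each $n$, some $u$ has $\mathsf Q(A_u)\le2e^{-nr}$. For this $u$, (10) gives $\mathsf P_u^\theta(A_u)\to0$. Applying (9) to the complement gives
$$\mathsf P_u(A_u^c)\ge(1-o(1))\,e^{-n[D(\theta)+\eta]}.$$
Letting $\eta\downarrow0$ and $R(\theta)\uparrow r$ proves (a).

For (b), take $r_\lambda<r\le C$, so that $E_{\rm sp}(r)<\lambda$. For every $u$,
$$\mathbf E\{\rho(\hat u-u)\mid\mathcal O_n^c(u)\}\ge\rho(e^{-nr})\left[\Pr\{|\hat u-u|>e^{-nr}\}-e^{-\lambda n}\right].$$
Part (a) now gives $\mathcal E\le\zeta(r)+E_{\rm sp}(r)$. Continuity extends this to $r=r_\lambda$. ∎

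For $\rho(t)=|t|^\alpha$ the minimization in (2) is explicit. By (7),
$$-\frac{D'(\theta)}{R'(\theta)}=(1-\theta)\left(\gamma+\frac1\theta\right),$$
which decreases from $\infty$ to $0$. It equals $\alpha$ at
$$\theta^{(\alpha)}=\frac{2}{1+\alpha-\gamma+\sqrt{(1+\alpha-\gamma)^2+4\gamma}}.$$
Therefore
$$E(\lambda,\gamma)=D(\theta_*)+\alpha R(\theta_*),\qquad\theta_*=\max\{\theta^{(\alpha)},\theta_\lambda\}\in(0,1). \tag{11}$$

We next show that this value is out of reach without feedback. Write $D_*$, $R_*$ and $v_*$ for the values at $\theta_*$. All three are positive.

**Theorem 2.** *Let $\rho(t)=|t|^\alpha$ with $\alpha>0$. For all $\gamma>0$ and $0<\lambda\le\infty$,*
$$E_{\rm nf}(\lambda,\gamma)\le E(\lambda,\gamma)-\alpha\min\left\{R_*,\ \mathsf C\!\left(\frac{\theta_*^2}{v_*}\big(e^{2D_*/\alpha}-1\big)\right)\right\}<E(\lambda,\gamma).$$

The reason is that a modulator without feedback must serve the channels (1) and (8) with the same signal, so it is a broadcast code.

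We use Bergmans' converse [17]. Suppose that independent uniform messages of rates $R_1$ and $R_2$ are sent without feedback to two Gaussian receivers with SNRs $\gamma'<\gamma$, respectively, and that the error probabilities vanish. Then, for some $a\in[0,1]$,
$$R_2\le\mathsf C(a\gamma),\qquad R_1\le\mathsf C(\gamma')-\mathsf C(a\gamma'). \tag{12}$$

**Proof of Theorem 2.** Consider a sequence of systems without feedback, and write its exponent as $\alpha t$. It is finite by Theorem 1. If $\alpha t\le D_*=E(\lambda,\gamma)-\alpha R_*$, the bound holds. Assume therefore that $\alpha t>D_*$.

By Markov's inequality, for $0<r<t$,
$$\sup_u\Pr\{|\hat u-u|>e^{-nr}\}\le e^{-\lambda n}+e^{-n\alpha(t-r)+o(n)}. \tag{13}$$
Fix $\theta\in(\theta_*,1)$, so that $D(\theta)<D_*\le\lambda$. Put $R_2=D(\theta)/\alpha$, and choose $0<R_1<r<t-R_2$.

The exponent in (13) then exceeds $D(\theta)$. By (9), on the channel (8) the error is at most $e^{-nr}$ with probability tending to one, uniformly in $u$. By (13) with $r+R_2$ in place of $r$, on the channel (1) the error is at most $e^{-n(r+R_2)}$ with probability tending to one.

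Let $M_k=\lceil e^{nR_k}\rceil$ for $k=1,2$. Encode the message pair $(i,j)$ by modulating
$$u_{ij}=\frac{i+j/(2M_2)}{M_1},\qquad0\le i<M_1,\quad0\le j<M_2.$$
Points with different $i$ are at least $1/(2M_1)$ apart, and any two distinct points are at least $1/(2M_1M_2)$ apart. Rounding $\hat u$ to the nearest point therefore recovers $i$ on (8) and $j$ on (1), with vanishing error probabilities.

The SNR of (8) is $\gamma'=\theta^2\gamma/v<\gamma$, and $\mathsf C(\gamma')=R(\theta)$. The first inequality of (12) gives $a\gamma\ge e^{2R_2}-1$. Substituting into the second and letting $R_1\uparrow t-R_2$ gives
$$t\le\frac{D(\theta)}\alpha+R(\theta)-\mathsf C\!\left(\frac{\theta^2}{v}\big(e^{2D(\theta)/\alpha}-1\big)\right).$$
Let $\theta\downarrow\theta_*$ and use (11). ∎

## IV. Achievability

The converse indicates what to aim for. On the test channel (8), at full power, the best linear estimate of the input is $\beta y$ with $\beta=\theta\gamma/\tau$. Its relative squared error is $v/\tau=e^{-2R(\theta)}$. A system that satisfies (3) is therefore matched to all the test channels at once.

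The receiver does not know which $\beta$ is appropriate. The transmitter, however, can choose it after seeing a block of outputs, and then report its choice. The difficulty is to protect these reports, since reserving a fixed fraction of the energy for them would lower the exponent. We let them draw energy only as needed. They are designed so that the energy they draw is matched by an essentially equal contribution to $\|\mathbf x-\beta\mathbf y\|^2$.

**The scheme.** Divide all inputs and outputs by $\sqrt P$, so that the energy budget is $n$. Let $n$ be large, and put
$$\epsilon=n^{-1/8},\qquad\kappa=\epsilon^3,\qquad m=\lceil n^{3/4}\rceil.$$
Let $K$ be the least integer with $(1+\kappa)^K\ge n^4$, and let $N=\lfloor n/(m+K)\rfloor$. Then
$$K=O(n^{3/8}\ln n),\qquad N\le n^{1/4},\qquad \frac{Nm}{n}=1-O(n^{-1/4}). \tag{14}$$
Through Theorem 3, all implied constants are absolute.

There are $N$ rounds. Each consists of a data block of $m$ channel uses, followed by a report of $K$ uses. The transmitter is silent in any uses left over.

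*Step 1: spreading the digits.* Write $u=\sum_{j\ge1}d_jn^{-j}$ with $d_j\in\{0,\dots,n-1\}$, taking the terminating expansion when there are two. Define $\mathbf s\in[0,1]^m$ by
$$s_i=\sum_{l\ge1}d_{(l-1)m+i}\,(n+1)^{-l},\qquad i=1,\dots,m.$$
Each $s_i$ lies in the compact set $\mathcal K$ of numbers in $[0,1]$ that have a base-$(n+1)$ expansion without the digit $n$.

Suppose that two digit sequences first differ in their $l$-th group of $m$ digits. Then $|u-u'|\le n^{-(l-1)m}$, while for some $i$,
$$|s_i-s_i'|\ge(n+1)^{-l}\left(1-\frac{n-1}{n}\right)\ge(n+1)^{-l-1}.$$
Thus each point of $\mathcal K^m$ determines its digits. Moreover, with $\nu=\ln n/\ln(n+1)$,
$$|u-u'|\le\big[(n+1)^2\|\mathbf s-\mathbf s'\|_\infty\big]^{\nu m}. \tag{15}$$

*Step 2: data blocks.* A *label* is a pair $(a,b)$ with $a>0$ and
$$a^2\in\Big\{\frac1n,\frac2n,\dots,1\Big\},\qquad b\in\Big\{0,\frac1n,\dots,\frac{n^2-1}{n}\Big\}.$$
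There are $n^3$ labels. Number them from $0$ to $n^3-1$.

Start with $\mathbf x_1=\mathbf s$. In round $j$, the transmitter sends $\mathbf x_j\in\mathbb R^m$ and observes the output block $\mathbf y_j$. It chooses a label $(a_j,b_j)$ with the smallest $a_j$ such that
$$\|\mathbf x_j-b_j\mathbf y_j\|^2\le ma_j^2,$$
breaking ties by the smallest $b_j$. It then sets
$$\mathbf x_{j+1}=\frac{\mathbf x_j-b_j\mathbf y_j}{a_j}.$$
By induction, $\|\mathbf x_j\|^2\le m$, so the label $(1,0)$ always qualifies. With $\Delta_0=1$ and $\Delta_j=a_1\cdots a_j$, we have
$$\mathbf s=\sum_{i=1}^j\Delta_{i-1}b_i\mathbf y_i+\Delta_j\mathbf x_{j+1},\qquad\|b_i\mathbf y_i\|\le2\sqrt m. \tag{16}$$

*Step 3: reports.* After each data block, let $c_1\in[0,1)$ be the number of the chosen label divided by $n^3$. For $k=1,\dots,K$, the transmitter sends $c_k$, observes the output $y_k'$, and computes
$$c_{k+1}=(1+\kappa)(c_k-\epsilon y_k'). \tag{17}$$
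Unrolling this recursion gives
$$c_1=\epsilon\sum_{k=1}^K(1+\kappa)^{-(k-1)}y_k'+(1+\kappa)^{-K}c_{K+1}. \tag{18}$$

*Step 4: the energy account.* The transmitter keeps a running total of charges. It charges $m+1$ at the start of each round, which covers $\mathbf x_j$ and $c_1$. It charges $c_{k+1}^2$ as soon as $c_{k+1}$ is computed, including for $k=K$.

The first time the total exceeds $n$, the transmitter *halts* and sends only zeros from then on. Every symbol is charged before it is sent, so (4) holds. Let $J\in\{0,\dots,N\}$ be the number of rounds completed without halting. The receiver does not know $J$.

*Step 5: the estimator.* For each of the $N$ rounds, the receiver computes the first term on the right of (18). It rounds this to the nearest of $0,n^{-3},\dots,1-n^{-3}$, and reads off a label $(\hat a_j,\hat b_j)$. It then forms
$$\hat{\mathbf s}=\sum_{j=1}^N\hat a_1\cdots\hat a_{j-1}\,\hat b_j\mathbf y_j\;\mathbb 1\{\|\hat b_j\mathbf y_j\|\le2\sqrt m\}.$$
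Finally, it moves each coordinate of $\hat{\mathbf s}$ to the nearest point of $\mathcal K$, taking the smaller point in a tie. The digits of the resulting vector $\mathbf s'\in\mathcal K^m$ define $\hat u$, by reversing Step 1.

**A bound for every output sequence.** Fix $u$, an arbitrary $\mathbf y\in\mathbb R^n$, and $\beta\in[\epsilon,1/\epsilon]$. Let $\mathbf x\in\mathbb R^n$ be the entire transmitted sequence, and put
$$S=\frac{\|\mathbf x-\beta\mathbf y\|^2}{n}.$$
Since $|\hat u-u|\le1$, it suffices to prove (3) when $S\le1$.

*The error is controlled by $\Delta_J$.* In a completed round, $|c_{K+1}|\le\sqrt n$. The last term of (18) is then at most $n^{-7/2}<\frac12n^{-3}$ in absolute value. So the first $J$ labels are decoded correctly. By (16), the first $J$ terms of $\hat{\mathbf s}$ sum to $\mathbf s-\Delta_J\mathbf x_{J+1}$.

The later labels may be wrong. But every $\hat a_j$ is at most one, so each later term has norm at most $2\sqrt m\,\Delta_J$. Hence
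$$\|\hat{\mathbf s}-\mathbf s\|\le(2N+1)\sqrt m\,\Delta_J.$$
Since $\mathbf s\in\mathcal K^m$, the final rounding at most doubles the error in each coordinate. For large $n$ we have $2(n+1)^2(2N+1)\sqrt m\le n^3$, so (15) gives
$$|\hat u-u|\le(n^3\Delta_J)^{\nu m}. \tag{19}$$

*Completed rounds.* Let $b=\lfloor n\beta\rfloor/n$. This value lies on the grid of Step 2, and $b=(1-t)\beta$ with $0\le t\le1/(n\epsilon)$. Since
$$\mathbf x_j-b\mathbf y_j=(1-t)(\mathbf x_j-\beta\mathbf y_j)+t\mathbf x_j,$$
convexity gives
$$\|\mathbf x_j-b\mathbf y_j\|^2\le\|\mathbf x_j-\beta\mathbf y_j\|^2+\frac{m}{n\epsilon}.$$
The minimality of $a_j$ gives $ma_j^2\le\|\mathbf x_j-b\mathbf y_j\|^2+m/n$. This remains true when that squared norm exceeds $m$, because $a_j\le1$. Summing over the completed rounds yields
$$m\sum_{j=1}^Ja_j^2\le\sum_{j=1}^J\|\mathbf x_j-\beta\mathbf y_j\|^2+\frac2\epsilon. \tag{20}$$

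*Lost rounds.* Consider all the channel uses in which a report symbol was sent before halting, or all report uses if there was no halt. Form three vectors indexed by these uses:

- $\mathbf c$ lists the symbols $c_k$ that were sent;
- $\mathbf c^+$ lists their successors $c_{k+1}$;
- $\mathbf y'$ lists the outputs.

Put $T=\|\mathbf c^+\|$. Each entry of $\mathbf c$ either begins a report, and so lies in $[0,1)$, or is the successor of the preceding entry. Therefore $\|\mathbf c\|\le T+\sqrt N$.

Let $B=\beta/\epsilon\in[1,\epsilon^{-2}]$. By (17),
$$\mathbf c-\beta\mathbf y'=\frac{B}{1+\kappa}\,\mathbf c^+-(B-1)\,\mathbf c.$$
We have $\kappa B\le\epsilon$ and $B\sqrt N\le n^{3/8}=\epsilon\sqrt n$. The triangle inequality therefore gives
$$\|\mathbf c-\beta\mathbf y'\|\ge B(1-\kappa)T-(B-1)(T+\sqrt N)\ge(1-\epsilon)T-\epsilon\sqrt n. \tag{21}$$
This is the property for which the reports were designed.

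If $J<N$, the transmitter halted in round $J+1$. The total charged at that moment was
$$(J+1)(m+1)+T^2>n\ge N(m+1).$$
So in all cases $T\ge T_0$, where
$$T_0^2=m\max\{0,N-J-1\}\le n.$$
By (21), $\|\mathbf c-\beta\mathbf y'\|\ge\max\{0,T_0-2\epsilon\sqrt n\}$. The square of the right side is at least $T_0^2-4\epsilon n$. Hence
$$m(N-J)\le\|\mathbf c-\beta\mathbf y'\|^2+4\epsilon n+m. \tag{22}$$

*Combining the bounds.* The residuals in (20) and (22) involve disjoint sets of channel uses, so their sum is at most $nS$. Apply the arithmetic–geometric mean inequality to $a_1^2,\dots,a_J^2$ together with $N-J$ ones. Using (14) and $S\le1$, we get
$$\Delta_J^{2/N}\le\frac{\sum_{j\le J}a_j^2+N-J}{N}\le\frac{nS+4\epsilon n+m+2/\epsilon}{Nm}=S+4\epsilon+O(n^{-1/4}).$$

Let $h=\nu Nm/n$. Then $0<h\le1$ and $1-h=O(n^{-1/4})$. For $\xi\ge0$ we have $\xi^h\le h\xi+1-h\le\xi+1-h$. Thus (19) gives
$$|\hat u-u|^{2/n}\le n^{6m/n}\big(\Delta_J^{2/N}\big)^h\le S+4\epsilon+O(n^{-1/4}\ln n).$$
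The last term is at most $\epsilon$ for large $n$. Restoring the scale $\sqrt P$, we obtain the following result.

**Theorem 3.** *There is an absolute constant $n_0$ with the following property. For every $n\ge n_0$ and $P>0$, the system above obeys (4), and*
$$|\hat u-u|\le\left(\frac{\|\mathbf x-\beta\mathbf y\|^2}{nP}+5n^{-1/8}\right)^{n/2}$$
*for all $u\in[0,1]$, all $\mathbf y\in\mathbb R^n$ and all $\beta\in[n^{-1/8},n^{1/8}]$.*

**Gaussian noise.** We now run this system on the channel (1). The ratio $S=\|\mathbf x-\beta\mathbf y\|^2/(nP)$ is unchanged by a common rescaling, so in the analysis we take $\sigma=1$ and $P=\gamma$.

Fix $0<\theta<1$, and put
$$\beta=\frac{\theta\gamma}{\tau},\qquad\mu=\frac{v-1}{2v\beta^2}>0.$$
Then $1-\beta=1/\tau$ and $1-2\mu\beta^2=1/v$. For large $n$, this $\beta$ lies in the range of Theorem 3.

Given the past, $x_i$ is fixed and $x_i-\beta y_i=x_i/\tau-\beta z_i$. A Gaussian integral gives
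$$\mathbf E\big\{e^{\mu(x_i-\beta y_i)^2}\,\big|\,z_1,\dots,z_{i-1}\big\}=\sqrt v\;e^{\mu vx_i^2/\tau^2}. \tag{23}$$
Iterating (23) shows that
$$v^{-n/2}\exp\Big\{\mu\|\mathbf x-\beta\mathbf y\|^2-\frac{\mu v}{\tau^2}\|\mathbf x\|^2\Big\}$$
has mean one. The hard constraint (4) therefore yields
$$\mathbf E\,e^{n\mu\gamma S}\le v^{n/2}e^{n\mu\gamma v/\tau^2}.$$

By Theorem 3, an error larger than $e^{-nR(\theta)}$ requires $S>v/\tau-5n^{-1/8}$. Also,
$$\mu\gamma v\left(\frac1\tau-\frac1{\tau^2}\right)=\frac{\gamma(v-1)(\tau-1)}{2\beta^2\tau^2}=\frac{(1-\theta)\gamma}{2}.$$
Markov's inequality and (6) now give
$$\sup_u\Pr\{|\hat u-u|>e^{-nR(\theta)}\}\le\exp\{-nD(\theta)+5\mu\gamma\,n^{7/8}\}. \tag{24}$$
The parameters $\theta$ and $\gamma$ appear only in this analysis. The system does not depend on them.

**The outage events.** For $\lambda=\infty$, take $\mathcal O_n(u)$ empty. Otherwise, let $t_n(u)$ be the least $t\ge0$ with $\Pr\{|\hat u-u|>t\}\le e^{-\lambda n}$, and set
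$$\mathcal O_n(u)=\{\mathbf z:|\hat u-u|>t_n(u)\}.$$
Then (5) holds for every $n$.

Fix $\eta>0$, and choose a grid
$$\max\{0,r_\lambda-\eta\}=r_0<r_1<\dots<r_k<r_{k+1}=C$$
with gaps at most $\eta$. For large $n$ and every $u$, the error outside the outage event is at most $e^{-nr_0}$. This is trivial if $r_0=0$. If $r_0>0$, then $E_{\rm sp}(r_0)>\lambda$, and (24) gives $t_n(u)\le e^{-nr_0}$.

Let $p_i=\sup_u\Pr\{|\hat u-u|>e^{-nr_i}\}$ for $1\le i\le k$, and let $p_{k+1}=1$. Splitting according to the size of the error gives
$$\mathbf E\{\rho(\hat u-u)\mid\mathcal O_n^c(u)\}\le\frac{1}{1-e^{-\lambda n}}\sum_{i=0}^k\rho(e^{-nr_i})\,p_{i+1}.$$
By A.1, (24) and $E_{\rm sp}(C)=0$,
$$\mathcal E\ge\min_{0\le i\le k}\,[\zeta(r_i)+E_{\rm sp}(r_{i+1})].$$
Both functions are uniformly continuous on $[0,C]$, so letting $\eta\downarrow0$ gives $\mathcal E\ge E(\lambda,\gamma)$. Together with Theorem 1, this establishes the main result.

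**Theorem 4.** *For each $P>0$ there are sequences $F$ of feedback modulators and $G$ of estimators such that the following statements hold for every noise variance $\sigma^2>0$.*

*(a) For every $0<r<C$,*
$$\lim_{n\to\infty}-\frac1n\ln\sup_u\Pr\{|\hat u-u|>e^{-nr}\}=E_{\rm sp}(r).$$

*(b) For every $0<\lambda\le\infty$ there are outage events $\mathcal O$ satisfying (5) such that, for every cost satisfying A.1,*
$$\mathcal E(F,G,\mathcal O)=E_{\rm fb}(\lambda,\gamma)=\min_{r_\lambda\le r\le C}[E_{\rm sp}(r)+\zeta(r)].$$

*For $\rho(t)=|t|^\alpha$, this value is given by (11).*

We close the section with some consequences. The first three concern the cost $|t|^\alpha$.

1. **The shape of the trade-off.** By (11),
$$E_{\rm fb}(\lambda,\gamma)=\alpha r_\lambda+\lambda\qquad\text{for }\lambda\le D(\theta^{(\alpha)}).$$
For larger $\lambda$, the exponent stays at $\min_r[E_{\rm sp}(r)+\alpha r]$, which is Gallager's $E_0(\alpha)$. Thus the converse bound $E_0(\alpha)$ of [5] is exact with feedback, for every $\alpha>0$. By Theorem 2, it is never exact without feedback.

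   For comparison, suppose that $u$ is uniformly quantized and every decoding error is an outage. Theorem 1(a) then limits the exponent to $\alpha r_\lambda$, whichever feedback code is used. This is strictly less than (11).

2. **High SNR.** Put $\theta=1-w/\gamma$ in (6), and let $w(\lambda)>0$ solve $w-\ln(1+w)=2\lambda$, with $w(\infty)=\infty$. As $\gamma\to\infty$,
$$E_{\rm fb}(\lambda,\gamma)=\frac\alpha2\ln\frac{\gamma}{1+w}+\frac{w-\ln(1+w)}2+o(1),\qquad w=\min\{w(\lambda),\alpha\}.$$
When $w(\lambda)\le\alpha$, the first term is the expression found in [2] and the second term equals $\lambda$. The ordinary MSE has exponent $\ln\gamma+1-\frac32\ln3+o(1)$.

3. **Low SNR.** As $\gamma\to0$, we have $\theta^{(\alpha)}\to1/(1+\alpha)$, and
$$E_{\rm fb}(\infty,\gamma)\sim\frac{\alpha\gamma}{2(1+\alpha)}.$$
For the MSE this is $\gamma/3$, twice Burnashev's value $\gamma/6$ for unlimited bandwidth without feedback [4].

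4. **Simultaneous optimality requires feedback.** Suppose that a system without feedback attained $E_{\rm sp}(r)$ for all $r$ in some interval $(\bar r,C)$. The construction of outage events above would then give the exponent $E(\lambda,\gamma)$ whenever $r_\lambda>\bar r$. This contradicts Theorem 2.

5. **Other channels.** Taking $\beta=1$ in Theorem 3 shows that, for every additive noise vector,
$$|\hat u-u|\le\left(\frac{\|\mathbf z\|^2}{nP}+5n^{-1/8}\right)^{n/2}.$$
An unknown fixed gain $A>0$ is handled by using $\beta/A$ in the analysis. The same system is then optimal at SNR $A^2P/\sigma^2$.

   Finally, suppose that the noise satisfies only $\mathbf E\{e^{tz_i}\mid z_1,\dots,z_{i-1}\}\le e^{\sigma^2t^2/2}$ for all real $t$. Writing $e^{\mu a^2}=\mathbf E\,e^{\sqrt{2\mu}\,aW}$ with $W\sim N(0,1)$ shows that (23) holds with "$\le$". The exponents of Theorem 4 therefore remain achievable.

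## V. Summary and Conclusion

For the Gaussian channel with noiseless feedback and a hard energy limit, we found the exact trade-off between the weak-noise exponent and the outage exponent, at every SNR and for every cost satisfying A.1. One system achieves the whole trade-off without knowing the noise level. Only the set that is declared an outage changes with $\lambda$. The underlying reason is the deterministic bound of Theorem 3.

The results are asymptotic. The constant $n_0$ is large, and the term of order $n^{7/8}$ in (24) has not been optimized. Theorem 2 proves a strict loss without feedback but does not determine its size. Natural further questions are the optimal subexponential factor, the feedback rate needed to attain (2), and the corresponding trade-offs for noisy feedback and colored noise.
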